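# Tight Bounds on the Probability that a Coevolutionary Algorithm Keeps a Newly Discovered Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability guarantees for coevolutionary algorithms assume that a Nash equilibrium already occupies a constant proportion of the populations. We ask how likely it is to be kept when each of its two strategies may be present only once. We consider zero-sum games with a strict equilibrium, populations of size $\lambda$, and selection operators that inspect $m$ random individuals from each population. Let $T=\ln\lambda/\ln m$. For $m$ between a constant and $\lambda$, the best worst-case probability is $e^{-\Theta(T)}$, which is polynomially small in $\lambda$ when $m$ is bounded. For operators that use only payoffs, we also find the exact exponent. Surprisingly, an arbitrary preference does far better. If selection favours strategies with a checksum drawn at random before the run, the probability rises to $\Omega(T^{-3})$ as soon as $m\ge T^{10}$. No use of a random seed improves on this by more than a constant factor.

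## 1 Introduction

A non-elitist evolutionary algorithm (EA) that finds a unique optimum has a good chance of keeping it. Suppose that mutation leaves an individual unchanged with probability $s$, and that tournaments have size $k$. A rare optimum then has about $ks$ exact copies as offspring, and if $ks>1$ its lineage becomes established with constant probability.

For coevolutionary algorithms (CoEAs), Benford and Lehre [2] give conditions for *$\gamma$-stability*: an equilibrium holding a proportion $\gamma$ of all predator-prey pairs continues to do so for exponentially long. A newly discovered equilibrium $(x^*,y^*)$, however, may hold just one of the $\lambda^2$ pairs. Its two halves then almost never meet, and one of them may show no advantage until the other has become common.

We ask for the largest probability with which a selection operator can guarantee to keep such an equilibrium. We study *local* operators, which base each selection on $m$ random predators and $m$ random prey. Both algorithms analysed in [2] are local. A single individual needs about $T=\ln\lambda/\ln m$ generations or more to become common, and this delay governs the answer. We make three contributions.

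1. For operators that use only payoffs, have bounded sample size and choose among $k>s^{-2}$ candidates, the optimal rate of decay is $\lambda^{-\theta}$, where $\theta=\ln(1/s)/\ln(ks)$. No such operator has a smaller exponent, and every larger exponent is achieved (Theorem 3.4).
2. Inspecting the strategies themselves does not remove the difficulty. The optimal guarantee over all local operators is $e^{-\Theta(T)}$ (Theorems 3.5 and 3.6).
3. If all selections share a random seed, the optimal guarantee is $\Theta(T^{-3})$ for $m\ge T^{10}$ (Theorems 3.5 and 3.6). It is attained by preferring strategies with a given checksum of $\log_2T+O(1)$ bits.

For example, when $m=\lceil\ln^{10}\lambda\rceil$, a seed that carries no information about the game changes the optimal guarantee from
$$\exp\Big(-\Theta\Big(\frac{\ln\lambda}{\ln\ln\lambda}\Big)\Big)\qquad\text{to}\qquad\Theta\Big(\Big(\frac{\ln\ln\lambda}{\ln\lambda}\Big)^3\Big).$$
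With or without a seed, a constant guarantee is possible exactly when $m=\lambda^{\Omega(1)}$. Section 6 of [2] proposes designing $0$-stable algorithms so that populations can grow from a single individual. Our results show that no operator with bounded sample size does this reliably, whether or not it is $0$-stable.

### 1.1 Related work

The closest work is [2], whose model we adopt. Its positive results require a constant initial proportion. Its negative results for general classes of operators require strong mutation, whereas ours hold for every fixed $s<1$. Growth from small numbers is central to level-based analysis of EAs [6] and CoEAs [13]. These theorems assume multiplicative growth and repeated discovery, and they bound runtime. We instead follow one discovery and optimise over selection operators.

The survival of a single advantageous mutant is a classical topic going back to Haldane [11]. Chumley et al. [5] treat frequency-dependent Wright–Fisher models, and show that such a mutant invades with positive limiting probability.

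A strict saddlepoint of an $N\times N$ matrix can be found with $O(N)$ queries [3], and in $O(N)$ time [7, 9]. A CoEA that ran such a search once per generation, and always selected the result, would lose the equilibrium with probability at most $2(1-s)^\lambda$ per generation. The obstacle studied here is therefore locality, not the number of evaluations. Our Lemma 3.3 uses a sampling version of the row-or-column alternative in the threshold test of [8].

The proofs also use several standard ideas: fractional linear bounds for branching processes [1], universal hashing [4], tree approximations of interaction graphs [10], and Yao's averaging argument [14].

### 1.2 Notation

We write $[k]=\{1,\dots,k\}$ and use $\oplus$ for bitwise addition modulo 2. Populations are tuples, and proportions are counted with multiplicity. The parameter $s\in(0,1)$ is fixed. The positive constants $c,C,\delta$ may change between occurrences. They, and the meaning of "sufficiently large", depend only on $s$ unless stated otherwise.

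## 2 Setting

Let $\mathcal G_n$ be the class of zero-sum games $f:\{0,1\}^n\times\{0,1\}^n\to\mathbb R$ with a strict Nash equilibrium $(x^*,y^*)$. Writing $v=f(x^*,y^*)$, this means
$$f(x,y^*)<v<f(x^*,y)\qquad\text{for all }x\ne x^*,\ y\ne y^*.\tag{1}$$

**Definition 2.1.** $\mathcal U(n,s)$ is the set of mutation operators $x\mapsto x\oplus Z$ for which the law of the mask $Z$ is invariant under permutations of the coordinates, $\mathbb P(Z=0^n)=s$, and $\mathbb P(Z=1^n)\le1/n$.

These are the unbiased operators of [2], whose parameter $q$ equals $s^2$. They satisfy
$$\mathbb P(Z=z)\le1/n\qquad\text{for every }z\neq0^n.\tag{2}$$

**Algorithm 1** (population-based CoEA [2]). Given $P_t,Q_t\in(\{0,1\}^n)^\lambda$, do the following independently for each *slot* $j\in[\lambda]$.

1. Select a predator $x\in P_t$ and a prey $y\in Q_t$.
2. Mutate $x$ and $y$ independently to obtain $P_{t+1}(j)$ and $Q_{t+1}(j)$.

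**Definition 2.2.** An *$m$-local* selection operator draws $x_1,\dots,x_m$ from $P$ and $y_1,\dots,y_m$ from $Q$, independently and uniformly. It returns $(x_I,y_J)$, where the law of $(I,J)\in[m]^2$ is a function of the sampled strings and the table $(f(x_i,y_j))_{i,j\in[m]}$.

The operator *has $k$ candidates* if always $I,J\in[k]$. It is *impartial* if the law of $(I,J)$ depends only on the table. A *seeded* $m$-local operator draws a seed $\omega$ before the run, from a law that does not depend on the game. It then uses an $m$-local operator determined by $\omega$ throughout the run.

Operators may be tailored to $n$, $\lambda$ and the mutation operator. PDCoEA [13] and TSCoEA [2, 12] are impartial.

**Definition 2.3.** Let $T_{\rm dep}$ be the first $t\ge1$ with $x^*\notin P_t$ or $y^*\notin Q_t$. The *retention probability* of an algorithm on $G\in\mathcal G_n$ over $\tau\in\mathbb N$ generations is
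$$\operatorname{ret}(G,\tau)=\mathbb E_\omega\Big[\min_{P\ni x^*,\,Q\ni y^*}\mathbb P\big(T_{\rm dep}>\tau\mid\omega,\ (P_0,Q_0)=(P,Q)\big)\Big],$$
where $\omega$ is omitted for unseeded operators.

The minimum is inside the expectation because the populations at the moment of discovery may depend on the seed. If discovery occurs almost surely, the strong Markov property shows that the first discovery is kept for $\tau$ generations with probability at least $\operatorname{ret}(G,\tau)$.

## 3 Retention analysis

### 3.1 General tools

Our first tool gives lower bounds. It concerns two lineages, only one of which is sure to grow in each generation. Which one grows may depend arbitrarily on the past.

**Lemma 3.1.** *Let $0<r<1<R$ with $Rr>1$, let $N\ge1$, and let $H\ge1$ be an integer with $R^H\ge(1+RN)/(1-r)$. Let $(X_t,Y_t)$ be an adapted process with $X_0,Y_0\ge1$. Suppose that, given the past, $X_{t+1}$ and $Y_{t+1}$ are independent binomials with $\lambda$ trials and means $\xi_t$ and $\chi_t$. Call time $t$ regular if the following hold.*

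**A1** *$\xi_t\ge rX_t$ and $\chi_t\ge rY_t$.*

**A2** *At least one of $\xi_t\ge R\min\{X_t,N\}$ and $\chi_t\ge R\min\{Y_t,N\}$ holds. The first holds if $Y_t\ge N$, and the second holds if $X_t\ge N$.*

*Then, with probability at least*
$$\frac{(1-1/(Rr))^2}{2\sum_{i=0}^Hr^{-i}}-2\tau e^{-(1-1/R)^2N/2},\tag{3}$$
*either $X_tY_t>0$ for all $t\le\tau$ or some time $t<\tau$ is irregular.*

Our second tool gives upper bounds. It uses *parity mutation*, which leaves a string alone with probability $s_0$ and otherwise *refreshes* it to a uniform string of the same parity. Assuming $2^{1-n}<s$, we define $s_0\le s$ by $s_0+(1-s_0)2^{1-n}=s$. This operator lies in $\mathcal U(n,s)$.

Set $z_0(\mu)=1$ and $z_{i+1}(\mu)=1-e^{-\mu z_i(\mu)}$. Then $z_H(\mu)$ is the probability that a branching process with Poisson$(\mu)$ offspring survives $H$ generations.

**Lemma 3.2.** *Consider an $m$-local operator with $m\ge2$, used with parity mutation. Let $E\subseteq\{0,1\}^n$ be a parity class and let $u\in\mathbb R$. There is a function $\mu:E\to[0,1)$ satisfying*
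$$\frac1{|E|}\sum_{y\in E}\frac1{1-\mu(y)}\le\frac1{1-s}\tag{4}$$
*with the following property. If $G\in\mathcal G_n$ has $y^*\in E$ and $f=u$ on $E\times E$, then for every $H\ge1$,*
$$\operatorname{ret}(G,H)\le z_H(\mu(y^*))+\frac{(2m)^{2H+2}}{\sqrt\lambda}+\frac{\lambda}{|E|}\Big(H+\frac1{1-\mu(y^*)}\Big).\tag{5}$$
*The same holds with the roles of the players exchanged.*

Here $\mu(y)$ is the mean number of unrefreshed offspring of a rare strategy $y$, so $1/(1-\mu(y))$ is the mean total size of its lineage. Inequality (4) acts as a budget. An operator may protect some strategies from mutation, but it cannot protect many. Both lemmas are proved in Appendix A, as are the results below.

### 3.2 Applications

All our positive results use the following operator. Its parameters are an integer $k\ge2$, a number $\varepsilon\in\{\frac12,\frac13,\dots\}$, and sets $F_X,F_Y\subseteq\{0,1\}^n$ of *favoured* strings. Put
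$$\ell=k^2/\varepsilon,\qquad\rho=\varepsilon/(8k\ell),\qquad L=\rho^{-2}.$$

**Algorithm 2** (outlier selection).

1. Sample candidates $x_1,\dots,x_k$ and rivals $x'_1,\dots,x'_\ell$ from $P$, and opponents $y_1,\dots,y_L$ from $Q$.
2. Give each candidate or rival $x$ the score $\min_jf(x,y_j)$. A candidate is an *outlier* if its score is strictly greater than that of every rival.
3. Select the first outlier. If there is none, select the first candidate in $F_X$. If there is none of those either, select $x_1$.
4. Independently select a prey in the same way, exchanging the players and using $-f$ and $F_Y$.

This operator has $k$ candidates and sample size $k+\ell+L\le66k^6\varepsilon^{-4}$. It is impartial when $F_X=F_Y=\{0,1\}^n$. Write $\psi(\phi)=\sum_{i=0}^{k-1}(1-\phi)^i$.

**Lemma 3.3.** *Let $G\in\mathcal G_n$, and suppose that $x^*\in F_X$ and $y^*\in F_Y$. Let $a,b$ be the proportions of $x^*$ in $P$ and of $y^*$ in $Q$. Let $\phi_X,\phi_Y$ be the favoured proportions of $P,Q$, and let $p_X,p_Y$ be the probabilities that Algorithm 2 selects $x^*,y^*$.*

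**B1** *$p_X\ge(\psi(\phi_X)-\varepsilon)a\ge(1-\varepsilon)a$, and $p_Y\ge(\psi(\phi_Y)-\varepsilon)b\ge(1-\varepsilon)b$.*

**B2** *At least one of $p_X\ge(1-\varepsilon)k\min\{a,\rho\}$ and $p_Y\ge(1-\varepsilon)k\min\{b,\rho\}$ holds. The first holds if $b\ge\rho$, and the second holds if $a\ge\rho$.*

We first determine the exponent for impartial operators. One half of the equilibrium needs about $\log_{ks}\lambda$ generations to spread. Meanwhile, the expected number of copies of the other half may shrink by a factor $s$ per generation.

**Theorem 3.4.** *Let $ks>1$ and $\theta=\ln(1/s)/\ln(ks)$. Constants in this theorem may also depend on $k$.*

**C1** *For every $n$ there is $G\in\mathcal G_n$ such that, for all $\lambda\ge2$, all mutation operators in $\mathcal U(n,s)$, all impartial $m$-local operators with $k$ candidates, and all $\tau\ge C\ln\lambda$,*
$$\operatorname{ret}(G,\tau)\le C\Big(\frac m\lambda\Big)^\theta+\frac{C\lambda\ln\lambda}{n}.$$

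**C2** *Suppose that $ks^2>1$ and $\theta'>\theta$. There are $m$, $\lambda_0$ and $\delta>0$, depending only on $s,k,\theta'$, and an impartial $m$-local operator with $k$ candidates, such that*
$$\operatorname{ret}(G,\tau)\ge\lambda^{-\theta'}$$
*for all $n$, all $G\in\mathcal G_n$, all mutation operators in $\mathcal U(n,s)$, all $\lambda\ge\lambda_0$, and all $\tau\le e^{\delta\lambda}$.*

The second term in **C1** accounts for rediscovery and vanishes as $n\to\infty$. The condition in **C2** is natural: if $ks^2<1$, then [2, Theorem 3.6] rules out $\gamma$-stability for every $\gamma>0$ when $n$ is large. For bitwise mutation at rate $1/n$ we have $s\approx1/e$, so twenty candidates give $\theta\approx1/2$.

We now allow operators to use the strings themselves. Recall that $T=\ln\lambda/\ln m$.

**Theorem 3.5.** *Let $\lambda$ be sufficiently large, $2\le m\le\lambda$, $n\ge3\log_2\lambda$ and $\tau\ge T$, and use parity mutation.*

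**D1** *For every $m$-local operator there is $G\in\mathcal G_n$ with $\operatorname{ret}(G,\tau)\le Ce^{-cT}$.*

**D2** *For every seeded $m$-local operator there is $G\in\mathcal G_n$ with $\operatorname{ret}(G,\tau)\le CT^{-3}$.*

**Theorem 3.6.** *There are constants $m_0$ and $\delta$ for which the following holds. Let $\lambda$ be sufficiently large, $m_0\le m\le\lambda$, $n\ge8/s^2$ and $\tau\le\exp(\delta\lambda/\sqrt m)$.*

**E1** *There is an impartial $m$-local operator with $\operatorname{ret}(G,\tau)\ge e^{-CT}$ for every $G\in\mathcal G_n$ and every mutation operator in $\mathcal U(n,s)$.*

**E2** *There is a seeded $m$-local operator with*
$$\operatorname{ret}(G,\tau)\ge cT^{-3}\exp(-CTm^{-1/10})$$
*for every such game and mutation operator. In particular, $\operatorname{ret}(G,\tau)=\Omega(T^{-3})$ if $m\ge T^{10}$.*

The operator in **E2** favours the strings with a given random checksum. Mutation almost always changes the checksum, so favoured strings fill at most about a proportion $s$ of each new population. If nearly all parents are taken from them, each has at least about $1/s$ offspring, which cancels the loss to mutation. Two factors of $1/T$ pay for $x^*$ and $y^*$ both being favoured. The third pays for a critical lineage surviving for order $T$ generations.

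## 4 Limitations and further directions

Our upper bounds concern the worst populations containing the equilibrium. A particular run may reach it in a better state, for example with one strategy already common. Theorem 3.5 also uses one specific unbiased mutation operator. This settles the optimal guarantee over $\mathcal U(n,s)$, but the seeded rate for bitwise mutation alone could differ.

Two parameter ranges remain open. We do not know whether the exponent in **C1** can be approached when $ks>1\ge ks^2$. Nor do we know whether a seed permits polylogarithmic decay when $m$ is bounded. We have not optimised the power in $m\ge T^{10}$. Finally, Lemma 3.3 relies on the game being zero-sum, so positive results for general-sum games would need a different idea.

## References

[1] A. Agresti. Bounds on the extinction time distribution of a branching process. *Advances in Applied Probability*, 6(2):322–335, 1974.

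[2] A. Benford and P. K. Lehre. Theoretical guarantees for the retention of strict Nash equilibria by coevolutionary algorithms. In *NeurIPS*, 2025.

[3] D. Bienstock, F. Chung, M. L. Fredman, A. A. Schäffer, P. W. Shor, and S. Suri. A note on finding a strict saddlepoint. *American Mathematical Monthly*, 98(5):418–419, 1991.

[4] J. L. Carter and M. N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18(2):143–154, 1979.

[5] T. Chumley, O. Aydogmus, A. Matzavinos, and A. Roitershtein. Moran-type bounds for the fixation probability in a frequency-dependent Wright–Fisher model. arXiv:1609.00838, 2016.

[6] D. Corus, D.-C. Dang, A. V. Eremeev, and P. K. Lehre. Level-based analysis of genetic algorithms and other search processes. *IEEE Transactions on Evolutionary Computation*, 22(5):707–719, 2018.

[7] J. Dallant. An optimal deterministic algorithm for finding a strict saddlepoint. arXiv:2607.22312, 2026.

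[8] J. Dallant, F. Haagensen, R. Jacob, L. Kozma, and S. Wild. Finding the saddlepoint faster than sorting. In *SOSA*, 2024.

[9] J. Dallant, F. Haagensen, R. Jacob, L. Kozma, and S. Wild. An optimal randomized algorithm for finding the saddlepoint. In *ESA*, 2024.

[10] C. Graham and S. Méléard. Stochastic particle approximations for generalized Boltzmann models and convergence estimates. *Annals of Probability*, 25(1):115–132, 1997.

[11] J. B. S. Haldane. A mathematical theory of natural and artificial selection, part V: Selection and mutation. *Proceedings of the Cambridge Philosophical Society*, 23(7):838–844, 1927.

[12] M. A. Hevia Fajardo and P. K. Lehre. Ranking diversity benefits coevolutionary algorithms on an intransitive game. In *PPSN XVIII*, pages 213–229, 2024.

[13] P. K. Lehre. Runtime analysis of competitive co-evolutionary algorithms for maximin optimisation of a bilinear function. *Algorithmica*, 86(7):2352–2392, 2024.

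[14] A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. In *FOCS*, pages 222–227, 1977.

## A Deferred proofs

### A.1 Preliminary results

For a binomial variable $X$ with $\lambda$ trials, we use the Chernoff and Hoeffding bounds
$$\mathbb P(X\le(1-\eta)\mathbb EX)\le e^{-\eta^2\mathbb EX/2},\qquad\mathbb P(X\ge\mathbb EX+\eta\lambda)\le e^{-2\eta^2\lambda}.$$
For $0\le x\le\lambda$ we have $(1-x/\lambda)^\lambda e^x\ge(1-x^2/\lambda^2)^\lambda\ge1-x^2/\lambda$. Since $x^2e^{-x}\le1$, it follows that
$$(1-x/\lambda)^\lambda\ge e^{-x}-1/\lambda.\tag{6}$$

**Proposition A.1.** *For $\mu\in[0,1)$ and $H\ge2$,*
$$z_H(\mu)\le\mu^H\qquad\text{and}\qquad z_H(\mu)\le\frac{2}{\binom{H+1}3(1-\mu)^2}.$$

*Proof.* The first bound follows from $1-e^{-x}\le x$. For the second we may assume $\mu>0$. The inequality $1-e^{-x}\le2x/(2+x)$ for $x\geq 0$ gives $1/z_{i+1}\ge1/(\mu z_i)+1/2$. Hence $1/z_H\ge\frac12\sum_{i=0}^H\mu^{-i}$. Finally,
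$$\mu^{-i}\ge(1+(1-\mu))^i\ge\tbinom i2(1-\mu)^2\qquad\text{and}\qquad\sum_{i=0}^H\tbinom i2=\tbinom{H+1}3.\qquad\square$$

### A.2 Proof of Lemma 3.1

We construct $U_t\le X_t$ and $V_t\le Y_t$, starting from $U_0=V_0=1$. Stop at the first time $\kappa$ at which $t=\tau$, or $t$ is irregular, or $U_tV_t=0$, or $\min\{U_t,V_t\}\ge N$.

For $t<\kappa$, choose $(r_1,r_2)\in\{(R,r),(r,R)\}$ such that $r_1U_t\le\xi_t$, $r_2V_t\le\chi_t$, and the factor $R$ is applied to a coordinate smaller than $N$. This is possible by **A1** and **A2**. If $U_t\ge N$, take $(r,R)$. If $V_t\ge N$, take $(R,r)$. Otherwise use whichever inequality in **A2** holds.

Obtain $U_{t+1}$ by keeping each of the $X_{t+1}$ successes independently with probability $r_1U_t/\xi_t$, and obtain $V_{t+1}$ similarly. Given the past, these are independent binomials with means $r_1U_t$ and $r_2V_t$. Hence
$$M_t=U_tV_t/(Rr)^t,$$
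stopped at $\kappa$, is a martingale with mean 1. We bound its second moment.

A binomial with mean $x$ has second moment at most $x(1+x)$. So for $t<\kappa$,
$$\mathbb E[M_{t+1}U_{t+1}\mid\mathcal F_t]\le M_t(1+r_1U_t),\tag{7}$$
$$\mathbb E[M_{t+1}^2\mid\mathcal F_t]\le M_t^2+\frac{M_t(1+r_1U_t+r_2V_t)}{(Rr)^{t+1}}.\tag{8}$$
Set $u_0=1$ and $u_{t+1}=\mathbb E[M_t(1+r_1U_t)\mathbf 1_{t<\kappa}]$, and define $v_t$ in the same way from $r_2V_t$. By (7), $\mathbb E[M_tU_t\mathbf 1_{t<\kappa}]\le u_t$. Since $r_1U_t\le RU_t$ and $r_1U_t\le RN+rU_t$, we obtain
$$u_{t+1}\le1+Ru_t\qquad\text{and}\qquad u_{t+1}\le1+RN+ru_t.$$
The first inequality gives $u_t\le R^{t+1}/(R-1)$. The second gives $u_t\le(1+RN)/(1-r)\le R^H$.

Let $g=Rr/(Rr-1)$, which is at least $R/(R-1)$. Then $u_t\le gR^{\min\{t,H\}}$, and the same holds for $v_t$. Summing (8),
$$\mathbb EM_\kappa^2\le1+\sum_{t\ge1}\frac{u_t+v_t}{(Rr)^t}\le1+2g\Big(\sum_{t=1}^Hr^{-t}+\frac{r^{-H}}{Rr-1}\Big)\le2g^2\sum_{t=0}^Hr^{-t}.$$
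By Cauchy–Schwarz, $\mathbb P(M_\kappa>0)\ge1/\mathbb EM_\kappa^2$, which is at least the first term of (3).

Suppose that $M_\kappa>0$ but the event in the lemma fails. Then $\kappa<\tau$ and $\min\{U_\kappa,V_\kappa\}\ge N$. So at some regular time $t<\tau$ we have
$$\min\{X_t,Y_t\}\ge N>\min\{X_{t+1},Y_{t+1}\}.$$
At a regular time with $\min\{X_t,Y_t\}\ge N$, condition **A2** gives $\xi_t,\chi_t\ge RN$. The Chernoff bound and a union bound over $t$ now give the second term of (3). $\square$

### A.3 Proof of Lemma 3.2

**Step 1: a stationary background.** Given distributions $\pi,\sigma$ on $E$, draw $m$ predators from $\pi$ and $m$ prey from $\sigma$, all independently. Apply the selection rule with the constant table $u$, and mutate the selected pair. The two resulting marginal laws are distributions on $E$ that depend continuously on $(\pi,\sigma)$. By Brouwer's theorem, we may fix $(\pi,\sigma)$ so that these marginals are again $\pi$ and $\sigma$.

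For this experiment, define
$$w(y)=\sum_{j=1}^m\mathbb P(J=j\text{ when }y_j\text{ is replaced by }y),\qquad\mu(y)=s_0w(y).$$
The selected prey equals $y$ with probability $\sigma(y)w(y)$. The fixed point equation therefore reads $\sigma(y)=\mu(y)\sigma(y)+(1-s_0)/|E|$. It follows that $\mu(y)<1$ and
$$\sigma(y)=\frac{1-s_0}{|E|(1-\mu(y))}.\tag{9}$$
Summing over $y$ and using $s_0\le s$ proves (4).

Now let $G$ be as in the lemma, and write $w=w(y^*)$ and $\mu=\mu(y^*)$. Place $(x^*,y^*)$ in slot 1 of generation 0, and fill the other slots independently from $\pi\otimes\sigma$. It suffices to bound $\mathbb P(y^*\in Q_H)$ for this random start.

Let $Y_t$ count the prey in generation $t$ that descend from the prey in slot 1 without a refresh. Any other copy of $y^*$ originates in another initial slot or in a refresh. Hence
$$\mathbb P(y^*\in Q_H)\le\mathbb P(Y_H>0)+\lambda\sigma(y^*)+\lambda H/|E|.\tag{10}$$

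For a sample $S$ of $m$ predators and $m$ prey, define, using the payoffs of $G$,
$$\Phi(S)=\sum_{j=1}^m\mathbb P(J=j\mid S\text{ with }y_j\text{ replaced by }y^*)\in[0,m].$$
Let $W_t$ be the mean of $\Phi(S)$ over a uniform sample $S$ from $(P_t,Q_t)$. Given the past, $Y_{t+1}$ is binomial with $\lambda$ trials and mean $s_0W_tY_t\le mY_t$. Thus $\mathbb E[Y_{t+1}^2\mid\mathcal F_t]\le(2m)^2Y_t^2$, and so
$$\mathbb EY_t^2\le(2m)^{2t}.\tag{11}$$

**Step 2: the background persists.** We show that
$$\mathbb E(W_t-w)^2\le m^2(2m)^{2t+4}/\lambda.\tag{12}$$
Let $S,S'$ be two samples drawn independently from generation $t$. The left side of (12) equals $\mathbb E[(\Phi(S)-w)(\Phi(S')-w)]$.

Regard the $4m$ draws in $S,S'$ as pointers to slots of generation $t$. Each slot of a positive generation in turn has $2m$ pointers to the slots it sampled. Follow the pointers back to generation 0. Call the outcome *clean* if no slot is reached twice and slot 1 of generation 0 is not reached.

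Until a repetition occurs, the $K_i=4m(2m)^{t-i}$ pointers into generation $i$ are independent and uniform. Therefore
$$\mathbb P(\text{not clean})\le\frac1\lambda\Big(K_0+\sum_{i=0}^t\frac{K_i^2}2\Big)\le\frac{K_0^2}\lambda\le\frac{(2m)^{2t+4}}\lambda.$$

Condition on a clean choice of pointers. The pointers are independent of the initial strings, and of the randomness used for decisions and mutations. The reached slots form a forest whose leaves are independent with law $\pi\otimes\sigma$.

By induction on the generation, each internal slot receives independent predators with law $\pi$ and prey with law $\sigma$. Its table is constant, so its own predator and prey have laws $\pi$ and $\sigma$. Thus $S$ and $S'$ are independent copies of the sample in Step 1. As $y^*\in E$, both $\Phi(S)$ and $\Phi(S')$ have conditional mean $w$.

Clean outcomes therefore contribute zero to the expectation. The integrand is always at most $m^2$, which proves (12).

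**Step 3: comparison with a branching process.** By (11), (12) and Cauchy–Schwarz,
$$\mathbb E|s_0W_tY_t-\mu Y_t|\le\frac{(2m)^{2t+3}}{2\sqrt\lambda}.$$
Write $z_i=z_i(\mu)$ and $g_t=\mathbb E[(1-z_{H-t})^{Y_t}]$, with $0^0=1$. Then $g_0=1-z_H$ and $g_H=\mathbb P(Y_H=0)$. For $z=z_{H-t-1}$, inequality (6) gives
$$\mathbb E[(1-z)^{Y_{t+1}}\mid\mathcal F_t]=\Big(1-\frac{zs_0W_tY_t}\lambda\Big)^\lambda\ge e^{-\mu zY_t}-|s_0W_tY_t-\mu Y_t|-\frac1\lambda.$$
Since $e^{-\mu z}=1-z_{H-t}$, we obtain $g_{t+1}\ge g_t-(2m)^{2t+3}/\sqrt\lambda$. Summing over $t<H$ yields
$$\mathbb P(Y_H>0)\le z_H+(2m)^{2H+2}/\sqrt\lambda.$$
Together with (9) and (10), this proves (5). The argument is symmetric in the players. $\square$

### A.4 Proof of Lemma 3.3

A candidate and the $\ell$ rivals are exchangeable, so each candidate is an outlier with probability at most $1/(\ell+1)$. Let $O_i$ be the event that some candidate other than the $i$th is an outlier. It is independent of $x_i$ and has probability at most $k/\ell=\varepsilon/k$.

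**B1:** Suppose that $x_i=x^*$, that $x_1,\dots,x_{i-1}\notin F_X$, and that $O_i$ fails. Then $x^*$ is selected. These events are disjoint for different $i$, because $x^*\in F_X$. Hence
$$p_X\ge\sum_{i=1}^ka\big((1-\phi_X)^{i-1}-\varepsilon/k\big)=(\psi(\phi_X)-\varepsilon)a.$$
Also $\psi\ge1$. The bound for $p_Y$ is symmetric.

**B2:** Call $x\in P$ a *mimic* if less than a proportion $\rho$ of the prey $y\in Q$ satisfy $f(x,y)\le v$. Call $y\in Q$ a mimic if less than a proportion $\rho$ of the predators $x\in P$ satisfy $f(x,y)\ge v$. Let $\alpha,\beta$ be the proportions of mimics in $P,Q$.

Every pair of mimics satisfies $f\le v$ or $f\ge v$. Counting these pairs gives $\alpha\beta\le\rho(\alpha+\beta)$, and so $\min\{\alpha,\beta\}\le2\rho$. Moreover, (1) shows that $\alpha=0$ if $b\ge\rho$, and that $\beta=0$ if $a\ge\rho$. By symmetry, it remains to prove the bound on $p_X$ when $\alpha\le2\rho$.

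If $a>k\rho$, the bound follows from **B1**, so assume $a\le k\rho$. A rival $x\ne x^*$ with score at most $v$ scores strictly less than $x^*$. Indeed, if $y^*$ is not an opponent, then $x^*$ scores more than $v$. If $y^*$ is an opponent, then $x^*$ scores $v$ and $x$ scores less than $v$.

A rival that is not a mimic scores more than $v$ with probability at most $e^{-\rho L}\le\rho$. Thus $x^*$ fails to outscore all rivals with probability at most
$$\ell(a+\alpha+\rho)\le\ell(k+3)\rho\le\varepsilon/2.$$
The events that $x_i=x^*$ and that the $i$th candidate is the only outlier are disjoint for different $i$. Therefore $p_X\ge ka(1-\varepsilon/2-\varepsilon/k)\ge(1-\varepsilon)ka$. $\square$

### A.5 Proof of Theorem 3.4

Here and in Section A.7, $X_t$ and $Y_t$ count the copies of $x^*$ in $P_t$ and of $y^*$ in $Q_t$.

**C1:** Fix any $x^*,y^*$, and let
$$f(x,y)=\begin{cases}0&\text{if }x\ne x^*,\\1&\text{if }x=x^*,\ y=y^*,\\2&\text{if }x=x^*,\ y\ne y^*.\end{cases}$$
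This game satisfies (1). Start from $X_0=Y_0=1$.

Put $R=ks$ and $\beta=km/\lambda$. Let $H$ be the largest integer with $2R^H\le(R-1)^2/\beta$. If $H<1$, then $m/\lambda$ is bounded below and the claim is trivial. Otherwise $H\le C\ln\lambda$ and $s^H=R^{-\theta H}\le C(m/\lambda)^\theta$.

Cancel every mutation that would turn another predator into $x^*$ or another prey into $y^*$. By (2), this alters the first $H$ generations with probability at most $2\lambda H/n$. It remains to prove that $\mathbb EY_H\le e^Rs^H$ in the modified process.

A new slot contains $x^*$ with probability at most $RX_t/\lambda$. If its predator sample avoids $x^*$, the table is zero. By impartiality, $J$ is then independent of the prey sample, so $y^*$ is selected with probability $Y_t/\lambda$. The predator sample contains $x^*$ with probability at most $mX_t/\lambda$, and in that case $y^*$ is selected with probability at most $kY_t/\lambda$. So the slot contains $y^*$ with probability at most $s(1+\beta X_t)Y_t/\lambda$.

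Write $Y_{t+1}$ as a sum over slots and use their independence. For $\eta\ge0$, this gives
$$\mathbb E[Y_{t+1}e^{\eta X_{t+1}}\mid\mathcal F_t]\le se^\eta\,Y_t\exp\big(X_t(\beta+R(e^\eta-1))\big).\tag{13}$$
The factor $e^\eta$ covers any dependence between the predator and prey of a single slot.

Define
$$\zeta_t=\frac{R-1}{2R^t-1},\qquad\eta_t=\zeta_t-\frac\beta{R-1}.$$
The choice of $H$ ensures $\eta_t\ge0$ for $t\le H$. Since $\zeta_{t+1}<1$, we have $e^{\zeta_{t+1}}-1\le\zeta_{t+1}/(1-\zeta_{t+1})=\zeta_t/R$. Hence for $t<H$,
$$\beta+R(e^{\eta_{t+1}}-1)\le\beta+R(e^{\zeta_{t+1}}-1)-\frac{R\beta}{R-1}\le\eta_t.$$
Iterating (13) with $\eta=\eta_{t+1}$ gives $\mathbb EY_H\le s^H\exp(\sum_{t=0}^H\eta_t)$. Finally, $\eta_t\le(R-1)R^{-t}$, so the sum is at most $R$.

**C2:** Choose $\varepsilon$ small enough that $r=(1-\varepsilon)s$ and $R=(1-\varepsilon)ks$ satisfy $Rr>1$ and $\ln(1/r)/\ln R<\theta'$. Use Algorithm 2 with every string favoured.

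Predators and prey are generated independently, so $X_{t+1}$ and $Y_{t+1}$ are conditionally independent binomials. Their means are at least $\lambda sp_X$ and $\lambda sp_Y$. By Lemma 3.3, every time is regular with $N=\rho\lambda$.

Apply Lemma 3.1 with $H=\log_R\lambda+O(1)$. The first term of (3) is $\Omega(\lambda^{-\ln(1/r)/\ln R})$. The second is exponentially small in $\lambda$ if $\delta$ is small enough. $\square$

### A.6 Proof of Theorem 3.5

By increasing $C$, we may assume $T\ge48$. Let $H=\lfloor T/16\rfloor-1$, so that $2\le H\le\tau$. Since $2m\le m^2$,
$$(2m)^{2H+2}/\sqrt\lambda\le\lambda^{-1/4}\le2^{-T/4}.\tag{14}$$

Let $E$ and $O$ be the sets of even and odd strings. Each has size at least $\lambda^3/2$. For $(x^*,y^*)\in O\times E$, define the game $G_{x^*,y^*}$ by
$$f(x,y)=\begin{cases}0&\text{if }(x,y)=(x^*,y^*),\\1&\text{if }x\in O\text{ and }y\ne y^*,\\-1&\text{otherwise.}\end{cases}$$
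It satisfies (1), and it equals $-1$ on $E\times E$ and $1$ on $O\times O$. Thus an even background hides $y^*$, and an odd background hides $x^*$.

**D1:** Apply Lemma 3.2 to $E$ with $u=-1$. By (4), some $y^*\in E$ has $\mu(y^*)\le s$. Take any $x^*\in O$. Then (5), (14) and Proposition A.1 give
$$\operatorname{ret}(G_{x^*,y^*},\tau)\le s^H+2^{-T/4}+C/\lambda\le Ce^{-cT}.$$

**D2:** Fix a value of the seed. Apply Lemma 3.2 to the prey with $(E,-1)$, and to the predators with $(O,1)$. This gives functions $\mu$ on $E$ and $\mu'$ on $O$, each satisfying (4). Neither depends on $(x^*,y^*)$.

For each $(x^*,y^*)$, use (5) for whichever of $\mu(y^*)$ and $\mu'(x^*)$ is smaller. By Proposition A.1 and (14), the retention probability for this seed is at most
$$\frac{2}{\binom{H+1}3(1-\mu(y^*))(1-\mu'(x^*))}+2^{-T/4}+\frac2{\lambda^2}\Big(H+\frac1{1-\mu(y^*)}+\frac1{1-\mu'(x^*)}\Big).$$
By (4), the average of this expression over $O\times E$ is at most
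$$\frac2{\binom{H+1}3(1-s)^2}+2^{-T/4}+\frac C\lambda\le CT^{-3}.$$
This holds for every seed. Taking expectations, the average of $\operatorname{ret}(G_{x^*,y^*},\tau)$ over $O\times E$ is at most $CT^{-3}$. So some game satisfies the bound. $\square$

### A.7 Proof of Theorem 3.6

Use Algorithm 2 with $k=\lfloor(m/66)^{1/10}\rfloor$ and $\varepsilon=1/k$. Its sample size is at most $m$, and any extra samples are ignored. Choose $m_0$ so that $k\ge16/s^2$. Set
$$R=s(k-1),\qquad N=\rho\lambda=\frac\lambda{8k^5}\ge\frac\lambda{\sqrt m},\qquad H=\Big\lceil\frac{2\ln\lambda}{\ln R}\Big\rceil.$$
Since $R\ge sk/2\ge\sqrt k$ and $k\ge cm^{1/10}$, we have $H\le CT$.

Whenever $1-r\ge1/k$, we have $(1+RN)/(1-r)\le k(1+k\lambda)\le\lambda^2\le R^H$. So $H$ is admissible in Lemma 3.1. Take $\delta=1/16$. The second term of (3) is then at most $2\tau e^{-N/8}\le2e^{-\sqrt\lambda/16}$, which is smaller than any fixed power of $1/\lambda$ for large $\lambda$. By **B2**, condition **A2** holds at all times if $x^*$ and $y^*$ are favoured.

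**E1:** Favour every string and take $r=s/2$. Then $Rr\ge2$, and **B1** gives **A1** at all times. Lemma 3.1 yields $\operatorname{ret}(G,\tau)\ge e^{-CT}$.

**E2:** Let $d$ be the least integer with $2^d\ge8T/s^2$. The seed consists of a uniform linear map $h:\mathbb F_2^n\to\mathbb F_2^d$ and uniform values $c_X,c_Y\in\mathbb F_2^d$, all independent. Set
$$F_X=h^{-1}(c_X),\qquad F_Y=h^{-1}(c_Y).$$

We first identify a set of good seeds. For $w\in\mathbb F_2^d$, write $\nu_h(w)=\mathbb P(Z\ne0^n,\ h(Z)=w\mid h)$. The value $h(z)$ is uniform for each $z\ne0^n$. Considering one mask, and then two independent masks, we obtain from (2) that
$$\mathbb E\,\nu_h(0)\le2^{-d}\le\frac s{8T},\qquad\mathbb E\sum_w\nu_h(w)^2\le\frac1n+2^{-d}\le\frac{s^2}4.$$
By Markov's inequality, with probability at least $1/2$ we have both $\nu_h(0)\le s/(2T)$ and $\max_w\nu_h(w)\le s$. In that case
$$\mathbb P(h(Z)=w\mid h)\le s\Big(1+\frac1{2T}\Big)\qquad\text{for every }w.\tag{15}$$
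Call the seed *good* if (15) holds, $x^*\in F_X$ and $y^*\in F_Y$. This has probability at least $\frac12\cdot4^{-d}\ge cT^{-2}$.

Fix a good seed and any initial populations containing $x^*$ and $y^*$. By linearity and (15), an offspring is favoured with probability at most $s(1+1/(2T))$, whatever its parent. Put $u=1/(2T)+1/k$. By Hoeffding's bound, both favoured proportions are at most $s(1+u)$ at all times $1,\dots,\tau$, except with probability
$$2\tau e^{-2s^2\lambda/k^2}\le2\tau e^{-2\lambda/\sqrt m}\le2e^{-\sqrt\lambda}.\tag{16}$$

The function $\psi(\phi)=(1-(1-\phi)^k)/\phi$ is decreasing, and $(1-s)^k\le1/(sk)$. Hence every $\phi\le\min\{1,s(1+u)\}$ satisfies
$$s(\psi(\phi)-\varepsilon)\ge\frac{1-(1-s)^k}{1+u}-\frac1k\ge r,\qquad\text{where }r=1-\frac1{2T}-\frac3{sk}.$$
By **B1**, all times $1,\dots,\tau$ are therefore regular for this $r$, apart from the exceptional event in (16). Moreover $r\ge1/4$, $Rr\ge2$ and $1-r\ge1/k$. Also
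$$\sum_{i=0}^Hr^{-i}\le(H+1)e^{4H(1-r)}\le CTe^{CT/k}.$$

For the first generation, **B1** gives $\mathbb EX_1,\mathbb EY_1\ge s/2$. Thus $X_1,Y_1\ge1$ with probability at least $(1-e^{-s/2})^2$. Applying Lemma 3.1 from time 1 and subtracting (16), we obtain
$$\mathbb P(T_{\rm dep}>\tau)\ge cT^{-1}e^{-CT/k}-4e^{-\sqrt\lambda/16}.$$
The first term is at least a fixed power of $1/\lambda$, so the second can be absorbed for large $\lambda$. The bound holds for every good seed and all initial populations containing the equilibrium. Multiplying by the probability of a good seed gives
$$\operatorname{ret}(G,\tau)\ge cT^{-3}\exp(-CTm^{-1/10}).\qquad\square$$
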